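# Minimax Dual-Feedback Conformal Inference: The Exact Regret Frontier without Coverage Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Online conformal methods build prediction intervals for time series by adjusting a threshold in response to feedback. Dynamic Dual-feedback Conformal Inference (DDCI), due to Du, Luo and Aickelin, supplements the miscoverage indicator with score magnitudes and an empirical threshold. However, its dynamic regret bound and its coverage bound both contain a non-vanishing term. We propose *Minimax Dual-feedback Conformal Inference* (MDCI), which removes both terms and has the best possible regret coefficients. For every coverage level and every price on threshold movement, we determine exactly which triples $(a,b,c)$ admit a cost bound $aL+bP+2BcT$. Here $L$ and $P$ are the loss and path length of a comparator, $B$ bounds the scores, and $T$ is the horizon. MDCI attains this entire frontier with exact long-run coverage, and its bounds with $c=0$ hold for unbounded scores. We also prove that miscoverage indicators alone attain the frontier when $a\le1$, but cannot attain $c=0$ for any finite $a$ and $b$.

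## 1 Introduction

Forecasts used in decision-making need a reliable measure of uncertainty. Conformal inference [2] provides one for exchangeable data, but time series are rarely exchangeable. Online conformal methods therefore control the long-run frequency of errors, raising a threshold after each miss and lowering it otherwise [3, 4].

A miscoverage indicator does not reveal how far the threshold was from the score. Wu et al. [5] added this information to the update. Du et al. [1] developed the idea into DDCI, which also uses an empirical quantile to stabilise the threshold. Their two main theorems bound dynamic regret and long-run miscoverage for bounded scores. Each contains a constant per-round term, which they interpret as the cost of the additional feedback. This leaves open whether that cost is necessary, what the best regret bound is, and whether score magnitudes improve any worst-case guarantee.

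We answer these questions with a new update rule. A change of rule is needed, since DDCI itself can miss half of the time at a nominal level of 10% (Proposition 4.9). Our contributions are as follows.

- We determine the exact frontier of dynamic regret bounds, including a cost for threshold movement. Upper and lower bounds differ by a constant independent of $T$ (Theorem 4.3). In particular, without movement cost the optimal leading term is $\sqrt{LP}$, with constant exactly one (Corollary 4.5).
- We show that the same deterministic algorithm has no coverage bias. On the part of the frontier with $c=0$, this needs only subexponential growth of the scores (Theorem 4.6).
- We separate magnitude feedback from binary feedback. As $c\to0$, the best path-length coefficient under binary feedback is $\Theta(\log(1/c)/\log\log(1/c))$, whereas MDCI keeps it bounded (Theorem 4.8).

## 2 Related Work

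### 2.1 Conformal Inference under Non-exchangeability

One approach reweights past scores [6]. Another updates the threshold online [3, 4], with refinements based on decaying steps [7] and expert aggregation [8, 9]. Conformal Optimistic Prediction [10] uses an estimated score distribution. It has unbiased coverage for bounded scores and a dynamic regret bound of gradient-descent type. Betting methods [11, 12] avoid learning rates, and Liu et al. [12] obtain static regret and coverage bounds for polynomially growing scores. Training-conditional guarantees under stochastic assumptions are studied in [13, 14]. Our results concern arbitrary sequences and moving comparators.

### 2.2 Dynamic Regret and Competitive Analysis

The standard dynamic regret rate on an interval is $\sqrt{BT(B+P)}$ [15, 16]. Zhao et al. [17] replace $T$ by the comparator's loss for smooth losses, a class that excludes the quantile loss. Qiu et al. [18] obtain near-optimal rates with movement costs. These results concern orders of growth, while we identify the exact coefficients.

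The closest techniques come from competitive analysis. Blum and Burch [19] applied work-function algorithms to tracking experts. Chrobak et al. [20] proved the optimal ratio $2+1/(2D)$ for page migration on trees. The clipped walk and the reduction to two-point problems used below come from this literature. The use of a random sequence against which all predictions are equally good goes back to Cover [21]. Our new ingredient is a map, built from exit probabilities of a correlated walk, that makes these arguments exact for every asymmetric quantile loss and every pair $(a,b)$.

Our coverage correction adapts known ideas: adding an error integrator to a score forecast [4], deriving coverage from a wealth bound [11, 12], and betting with switching costs [22]. Our binary search rechecks its endpoints as in Paes Leme et al. [23], who track a moving value from binary feedback with polylogarithmic overhead.

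## 3 Problem Setup

**Conformal Inference for Time Series.** At time $t$ we output all labels whose conformal score is at most $q_t$, and then observe the score $s_t\in\mathbb R$ of the true label. Let $\mathrm{err}_t=\mathbf 1\{s_t>q_t\}$. Given $\alpha\in(0,1)$, long-run coverage means $T^{-1}\sum_{t\le T}\mathrm{err}_t\to\alpha$. We write
$$\sigma^2=\alpha(1-\alpha),\qquad \varphi(e)=\max\{(1-\alpha)e,-\alpha e\},\qquad \ell_t(q)=\varphi(s_t-q).$$

**Online Conformal Inference.** Online gradient descent (OGD) adds $\eta_0(\mathrm{err}_t-\alpha)$ to $q_t$. With its default squashing function, DDCI uses
$$q_{t+1}=q_t+\eta_0\big(\mathrm{err}_t-\alpha+\mathcal A(s_t-q_t)-\epsilon\,\mathcal E(s_t-q_t^{\rm emp})\big).\tag{1}$$
Here $\mathcal A(e)=\min\{|e|/(2B),1\}\tanh(e/2)$, $\mathcal E(e)=(1-|e|/(2B))\tanh(e/2)$, and $q_t^{\rm emp}$ is an order statistic of recent scores. For scores in $[-B,B]$ and a squashing function bounded by $d$, the cumulative regret bound of [1, Theorem 4.4] against a sequence $u$ is
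$$\frac{2B^2}{\eta_0}+\frac{2B}{\eta_0}\sum_t|u_{t+1}-u_t|+(2Bd+\eta_0)T,\tag{2}$$
plus further non-negative terms. The coverage bound of [1, Theorem 4.6] contains an additive constant bias.

**Attainable Bounds.** To account for stability as well as efficiency, fix $\kappa\ge0$ and define
$$J_T(q)=\sum_{t=1}^T\big(\ell_t(q_t)+\kappa|q_{t+1}-q_t|\big),\qquad L_T(u)=\sum_{t=1}^T\ell_t(u_t),\qquad P_T(u)=\sum_{t=0}^T|u_{t+1}-u_t|,$$
with $u_0=u_{T+1}=0$. Ordinary dynamic regret is $J_T(q)-L_T(u)$ with $\kappa=0$. Put $K=1+4\kappa$.

For $a,b>0$ and $c\ge0$, call $(a,b,c)$ *attainable* if some algorithm satisfies
$$\mathbb E J_T(q)\le aL_T(u)+bP_T(u)+2BcT+o(T)$$
uniformly over all fixed score sequences in $[-B,B]$ and all $u$. The algorithm may be randomised and may know $B$ and $T$. Bound (2) has this form with $a=1$ and $\kappa=0$.

## 4 Methodology

### 4.1 Minimax Dual-feedback Conformal Inference

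Fix $a,b>0$, and let $\eta=a/(2b)$. MDCI adds two terms:
$$q_t=\underbrace{q_t^*}_{\text{estimated feedback}}+\underbrace{\theta_t}_{\text{actual feedback}}.\tag{3}$$
The anchor $q_t^*$ is computed from past scores, and the offset $\theta_t$ from past errors.

**Estimated feedback.** Let $\mathrm{clip}$ denote projection onto $[0,1]$. For each level $z\in\mathbb R$, set
$$p_1(z)=\mathbf 1\{z<0\},\qquad p_{t+1}(z)=\mathrm{clip}\big(p_t(z)+\eta(\mathbf 1\{z<s_t\}-\alpha)\big).\tag{4}$$
Then $p_t$ is the survival function of a distribution on $\{0,s_1,\dots,s_{t-1}\}$. Each update adds mass $\eta$ at the new score, then removes mass $\eta\alpha$ from the top and $\eta(1-\alpha)$ from the bottom. It acts as a calibration window that discards scores by rank.

To turn this distribution into a threshold, we use an auxiliary Markov chain on $\{0,1\}$:
$$\Pr(Y_{t+1}=1\mid Y_t)=\frac{\alpha+2\kappa Y_t}{1+2\kappa}.\tag{5}$$
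The chain repeats its value with probability $2\kappa/(1+2\kappa)$, and otherwise draws a fresh Bernoulli$(\alpha)$ bit. For $x\in[0,1]$, let $g_y(x)$ be the probability, given $Y_1=y$, that the walk $x+\eta\sum_{i=1}^t(Y_i-\alpha)$ exceeds $1$ before it falls below $0$. Define
$$\Delta=g_1-g_0,\qquad I=\int_0^1\Delta(x)\,dx,\qquad \pi(p)=\frac1I\int_0^p\Delta(x)\,dx,\qquad \beta=\beta(\eta)=\frac{1+2\kappa}{2I}.\tag{6}$$
These objects depend only on $\alpha,\kappa,\eta$. With $\lambda=\min\{1,b/\beta\}$, the anchor is
$$\bar q_t=\int_{\mathbb R}\big(\pi(p_t(z))-\mathbf 1\{z<0\}\big)\,dz,\qquad q_t^*=\lambda\bar q_t+(1-\lambda)(1-2\alpha)B.\tag{7}$$
By Proposition 4.2 below, $\bar q_t$ is a weighted average of $0,s_1,\dots,s_{t-1}$. When $b\ge\beta$, the algorithm does not use $B$.

**Actual feedback.** Let $\xi_t=\mathrm{err}_t-\alpha$, $S_t=\sum_{i\le t}\xi_i$ and $N_t=\sum_{i\le t}|\xi_i|$. Put $C=4(1+\kappa)$, and let $\mathbb E_\nu$ denote the uniform average over $\nu\in[-1/C,1/C]$. For parameters $\delta>0$ and $\gamma\ge0$, set
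$$X_t(\nu)=\exp(\nu S_t-C\nu^2N_t),\qquad \theta_{t+1}=\gamma S_t+\delta\,\mathbb E_\nu[\nu X_t(\nu)]\qquad(t\ge0).\tag{8}$$
The offset will cost at most
$$\Gamma_T=\delta+\tfrac\gamma2\big(K\sigma^2T+(\kappa+\tfrac12)^2\big).$$
The default is $\gamma=0$, for which $\Gamma_T=\delta$ is an arbitrarily small constant.

### 4.2 Theoretical Analysis

This section states the guarantees, and Appendix A contains the proofs. The following assumption is used only where indicated.

**Assumption 4.1.** *All scores lie in $[-B,B]$.*

We first record the properties of $\pi$ and $\beta$.

**Proposition 4.2.** *We have $0<I\le1$, and $\pi$ is non-decreasing with $\pi(0)=0$ and $\pi(1)=1$. Moreover,*
$$\beta(\eta)\ge\frac1{2\eta}+\kappa+\frac14\quad(\eta>0),\qquad\qquad \beta(\eta)\le\frac{1+2\kappa\eta}{\eta(2-\eta)}\quad(0<\eta<2).$$
*The first inequality is an equality if $\alpha=1/2$ and $2/\eta$ is an integer.*

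#### 4.2.1 Regret Bound

**Theorem 4.3.** *Let $\alpha\in(0,1)$, $\kappa\ge0$ and $a,b>0$, and define*
$$c^*(a,b)=\alpha(1-\alpha)\Big(1-\frac{b}{\beta(a/(2b))}\Big)_+.$$

*(i) Under Assumption 4.1, MDCI satisfies, for every $T$ and every $u$,*
$$J_T(q)\le aL_T(u)+bP_T(u)+2Bc^*T+\Gamma_T.$$
*If $c^*=0$, this holds for every real score sequence.*

*(ii) For every $T$ and every possibly randomised algorithm, there are fixed sequences $s,u\in[-B,B]^T$ with*
$$\mathbb EJ_T(q)\ge aL_T(u)+bP_T(u)+2Bc^*T-2B(5b+2\kappa).$$

*Hence $(a,b,c)$ is attainable if and only if $c\ge c^*(a,b)$.*

**Remark 4.4.** Proposition 4.2 makes three cases explicit.

1. Take $\kappa=\gamma=0$, $a=1$ and $b=B/\eta_0$. Then $\sigma^2/(4b+1)\le c^*\le\sigma^2/(4b)$. After clipping $u$ to $[-B,B]$, the regret is at most
$$\frac{2B^2}{\eta_0}+\frac B{\eta_0}\sum_{t=1}^{T-1}|u_{t+1}-u_t|+\frac{\alpha(1-\alpha)}2\eta_0T+\delta.$$
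Compared with (2), the term $2BdT$ disappears, the path coefficient is halved, and the term $\eta_0T$ shrinks by a factor of at least eight. This is essentially the OGD bound, so OGD is nearly optimal when $a=1$ and $b$ is large.

2. For $a>1$, the term in $T$ can be removed altogether:
$$(a-1)b\ge a\big(\kappa+\tfrac a4\big)\ \Longrightarrow\ c^*=0\ \Longrightarrow\ (a-1)b\ge a\big(\kappa+\tfrac14\big).\tag{9}$$
For example, when $\kappa=0$, MDCI guarantees $J_T(q)\le1.1\,L_T(u)+3.025\,P_T(u)+\delta$ on every real sequence.

3. For $\alpha=1/2$, $\kappa=D/2$ and $\eta=1/D$ with integer $D\ge1$, the point $b=\beta$ has $a=b/\kappa=2+1/(2D)$. Thus the optimal page migration ratio of [20] on the line is one point of the frontier.

The parameters $a$ and $b$ need not be chosen in advance.

**Corollary 4.5.** *Under Assumption 4.1, given $B$ and $T\ge2$, an aggregate of the anchors (7), used in (3) with $\gamma=0$, satisfies*
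$$J_T(q)-L\le\sqrt{(1+4\kappa)LP}+2K(P+B)+6(1+\kappa)B\sqrt{T\log T}+\delta$$
*for all $u$ simultaneously, where $L=L_T(u)$ and $P=P_T(u)$. No algorithm guarantees $\mathbb EJ_T(q)-L\le C_1\sqrt{LP}+C_2P+o(T)$ with positive constants $C_1<\sqrt{1+4\kappa}$ and $C_2$.*

#### 4.2.2 Long-run Coverage Analysis

The coverage guarantee uses only the offset, so it also applies to the algorithm of Corollary 4.5.

**Theorem 4.6.** *Use (3) and (8) with any anchor sequence and any real scores. Let $D_T=\max_{t\le T}|s_t-q_t^*|$ and*
$$\varepsilon_T=\frac{16(1+\kappa)}T\log\frac{3\sqrt T\,(TD_T+\Gamma_T)}{\delta}.$$
*Then*
$$\Big|\frac1T\sum_{t=1}^T(\mathrm{err}_t-\alpha)\Big|\le\sqrt{2\alpha(1-\alpha)\varepsilon_T}+\varepsilon_T.$$
*If $\gamma>0$, the left side is also at most $(D_T+\gamma)/(\gamma T)$.*

For MDCI, $D_T\le2B$ under Assumption 4.1. When $c^*=0$ we always have $D_T\le2\max_{t\le T}|s_t|$, so long-run coverage holds whenever $\log(1+\max_{t\le T}|s_t|)=o(T)$. The first bound has the form obtained in [12], with larger constants. Here it holds together with Theorem 4.3(i), so requiring long-run coverage does not change the frontier.

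**Remark 4.7.** Arbitrary exponential growth cannot be allowed. Suppose a deterministic algorithm has $J_T(q)\le aL_T(u)+bP_T(u)+\delta$ for all $T$ and all real sequences. Continuing a history with $s_t=0$ and taking $u\equiv0$ gives $\alpha q_t\le a\sum_{i<t}|s_i|+\delta$. The algorithm therefore misses in every round on $s_t=M^t$, provided $M\ge2$ and $\alpha M>2a+\delta$.

#### 4.2.3 The Value of Additional Feedback

An algorithm has *binary feedback* if it observes the scores only through the indicators $\mathrm{err}_t$. Examples are OGD with any preset learning rates and the betting methods of [11, 12]. Let $b_{\rm bin}(c)$ be the infimum of those $b$ for which binary feedback attains $(a,b,c)$ for some finite $a$.

**Theorem 4.8.** *Suppose Assumption 4.1 holds.*

*(i) If $a\le1$, a binary-feedback algorithm satisfies the bounds of Theorems 4.3(i) and 4.6, with $D_T\le 2B$.*

*(ii) As $c\downarrow0$, with constants depending only on $\alpha$ and $\kappa$,*
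$$b_{\rm bin}(c)=\Theta\Big(\frac{\log(1/c)}{\log\log(1/c)}\Big).$$
*In particular, no binary-feedback algorithm attains any triple $(a,b,0)$.*

Together with (9), this shows that binary feedback attains $c^*(a,b)$ for all $b$ if and only if $a\le1$. Score magnitudes therefore do help, as argued in [1, 5], but the coefficients of a bound of the form (2) cannot show it.

Finally, the non-vanishing terms in [1] cannot be removed by a better analysis of (1).

**Proposition 4.9.** *Run (1) with $\alpha=0.1$, $B\ge2$, $q_1=0$, any $\epsilon$ and any $0<\eta_0\le B/40$. Let $s_t=(-1)^{t+1}B$, including in the initial window. For every even $T$, the miscoverage rate is at least $1/2$, and the regret against $u\equiv B$ is at least $BT/50$.*

## 5 Conclusion

MDCI attains every achievable combination of comparator-loss, path-length and per-round coefficients, and it has no coverage bias. The part of this frontier that is free of the score range requires more than miscoverage indicators. Our results are theoretical, and we have not compared interval widths on data. The exact frontier under binary feedback for $a>1$ remains open.

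## A Theoretical Analysis

Section A.1 proves four lemmas. The remaining sections prove the results of Section 4.2 in order.

### A.1 Auxiliary Lemmas

We first check that (6) is well defined. Couple the chains started from $Y_1=1$ and $Y_1=0$ by using the same repeat decisions and the same fresh bits. The first walk then always lies above the second, so $0\le\Delta\le1$. For $x\in[0,1]$ with $x>1-\eta(1-\alpha)$, we have $g_1(x)=1$. We also have $g_0(x)<1$, because a long initial run of zeros has positive probability. Hence $0<I\le1$, the map $\pi$ is non-decreasing from $0$ to $1$, and $\beta\ge\kappa+1/2$.

**Lemma A.1.** *There is a 1-Lipschitz function $G$ on $[0,1]$ such that, for all $p\in[0,1]$, $y\in\{0,1\}$ and $p'=\mathrm{clip}(p+\eta(y-\alpha))$,*
$$\varphi(y-\pi(p))+\kappa|\pi(p')-\pi(p)|=\beta\big(|p'-p|+G(p')-G(p)\big).$$

*Proof.* All integrals are oriented. Note that $\varphi(y-x)=(y-\alpha)(y-x)$ for $x\in[0,1]$.

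Let $x'=x+\eta(y-\alpha)$. If $x'\notin[0,1]$, then $y-g_y(x)=0$. Otherwise condition on $Y_2$, which equals $1$ with probability $y-(y-\alpha)/(1+2\kappa)$. This gives
$$y-g_y(x)=y-g_y(x')+\frac{y-\alpha}{1+2\kappa}\Delta(x').$$
Integrate over $x$ from $p$ to $y$. Up to a null set, the resulting points $x'$ that lie in $[0,1]$ form the segment from $p'$ to $y$. Cancelling the common integral and using (6), we obtain
$$2\beta\int_p^{p'}(y-g_y)=\frac{2\beta(y-\alpha)}{1+2\kappa}\int_{p'}^y\Delta=(y-\alpha)(y-\pi(p'))=\varphi(y-\pi(p')).$$

Since $\pi$ is monotone, $|\pi(p')-\pi(p)|=(2y-1)(\pi(p')-\pi(p))$. Put $w=(\alpha+\kappa)/(1+2\kappa)\in(0,1)$ and $\bar g=g_0+w\Delta\in[0,1]$. The left side of the lemma equals
$$\varphi(y-\pi(p'))+(1+2\kappa)(y-w)\big(\pi(p')-\pi(p)\big)=2\beta\int_p^{p'}\big(y-g_y+(y-w)\Delta\big)=2\beta\int_p^{p'}(y-\bar g),$$
where the last step uses $g_y=g_0+y\Delta$. As $(2y-1)(p'-p)=|p'-p|$, the claim holds with $G(p)=\int_0^p(1-2\bar g)$. ∎

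For bits $y_1,\dots,y_T$, consider the clipped walk $p_{t+1}=\mathrm{clip}(p_t+\eta(y_t-\alpha))$. Let $A_T=\sum_{t=1}^T|p_{t+1}-p_t|$ be its total movement.

**Lemma A.2.** *For every $v\in\{0,1\}^T$,*
$$A_T+|p_{T+1}-v_T|\le|p_1-v_1|+2\eta\sum_{t=1}^T\varphi(y_t-v_t)+\sum_{t=1}^{T-1}|v_{t+1}-v_t|.$$
*Equality holds for some $v$.*

*Proof.* Call round $t$ clipped if $p_t+\eta(y_t-\alpha)\notin[0,1]$. We claim that
$$|p_{t+1}-p_t|+|p_{t+1}-v_t|-|p_t-v_t|\le2\eta\varphi(y_t-v_t).\tag{10}$$
If $y_t=v_t$, the walk moves towards $v_t$ and both sides vanish. Otherwise the left side is $2|p_{t+1}-p_t|$ and the right side is $2\eta|y_t-\alpha|$. So (10) holds, with equality unless the round is clipped and $y_t\ne v_t$. The inequality of the lemma follows by summing (10) and using
$$|p_{t+1}-v_{t+1}|\le|p_{t+1}-v_t|+|v_{t+1}-v_t|.\tag{11}$$

For equality, let $v_t=y_\tau$, where $\tau$ is the first clipped round in $[t,T]$, and let $v_t=0$ if there is none. Then (10) is always tight. If $v_{t+1}\ne v_t$, round $t$ is clipped, so $p_{t+1}=y_t=v_t$. Hence (11) is always tight as well. ∎

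Now let $(Y_t)_{t\ge0}$ be the stationary chain (5), so that $\mathbb EY_t=\alpha$. Define
$$M_t=(1+2\kappa)Y_t-2\kappa Y_{t-1}-\alpha.$$
By (5), these are martingale differences. The two terms in $(1+2\kappa)(Y_t-\alpha)=M_t+2\kappa(Y_{t-1}-\alpha)$ are therefore orthogonal, which gives $\mathbb EM_t^2=K\sigma^2$.

**Lemma A.3.** *If each $x_t\in[0,1]$ depends only on $Y_1,\dots,Y_{t-1}$ and independent randomness, then*
$$\mathbb E\sum_{t=1}^T\big(\varphi(Y_t-x_t)+\kappa|x_{t+1}-x_t|\big)\ge\sigma^2T-2\kappa.$$
*The clipped walk driven by $(Y_t)$ from $p_1=0$ satisfies $|\mathbb EA_T-\sigma^2T/\beta|\le3$.*

*Proof.* The sum is at least
$$F=\sum_{t=1}^T\big[(Y_t-\alpha)(Y_t-x_t)+\kappa(2Y_t-1)(x_{t+1}-x_t)\big].$$
Summation by parts gives
$$F=\sum_{t=1}^T\big[(1-\alpha)Y_t-x_tM_t\big]+\kappa\big[(2Y_T-1)x_{T+1}-(2Y_0-1)x_1\big].$$
Thus $|\mathbb EF-\sigma^2T|\le2\kappa$, which proves the first claim. For $x_t=\pi(p_t)$, the sum equals $F$ because $\pi$ is monotone. Lemma A.1 then gives $|F-\beta A_T|\le\beta$. The second claim follows from $\beta\ge\kappa$. ∎

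The last lemma concerns the offset. Let $\Psi_t=\delta\,\mathbb E_\nu X_t(\nu)>0$. We use two identities, checked on the two possible values of $\xi_t$:
$$\xi_t^2=\sigma^2+(1-2\alpha)\xi_t,\qquad|\xi_t|=2\sigma^2+(1-2\alpha)\xi_t.\tag{12}$$

**Lemma A.4.** *For any anchor sequence, $\ell_t(q_t)\le\ell_t(q_t^*)-\xi_t\theta_t$, and*
$$\sum_{t=1}^T\big(-\xi_t\theta_t+\kappa|\theta_{t+1}-\theta_t|\big)\le\Gamma_T-\Psi_T.\tag{13}$$
*Consequently, $J_T(q)\le J_T(q^*)+\Gamma_T$.*

*Proof.* We have $\ell_t(q_t)=\xi_t(s_t-q_t)$, and $\ell_t(x)\ge\xi_t(s_t-x)$ for every $x$. This gives the first claim.

For (13), the triangle inequality lets us treat the two parts of (8) separately. By (12), the part $\gamma S_t$ contributes
$$\frac\gamma2\Big(\sum_t\xi_t^2-S_T^2\Big)+\kappa\gamma\sum_t|\xi_t|=\frac\gamma2\Big(K\sigma^2T+(1+2\kappa)(1-2\alpha)S_T-S_T^2\Big)\le\Gamma_T-\delta.$$
For the other part, fix $\nu$ and write $X_t=X_{t-1}e^r$ with $r=\nu\xi_t-C\nu^2|\xi_t|$. Then $|r|\le2|\nu\xi_t|\le1/2$, so $e^r-1\le r+r^2$ and $|e^r-1|\le2|r|$. Hence
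$$X_t-X_{t-1}+\kappa|\nu||X_t-X_{t-1}|\le X_{t-1}\big(\nu\xi_t+(4+4\kappa-C)\nu^2|\xi_t|\big)=\xi_t\nu X_{t-1}.$$
Sum over $t$ and apply $\delta\,\mathbb E_\nu$. This part contributes at most $\Psi_0-\Psi_T=\delta-\Psi_T$. ∎

### A.2 Proposition 4.2

The claims about $I$ and $\pi$ were proved in Section A.1. Take the walk of Lemma A.3, and define its overflow by $o_t=p_t+\eta(Y_t-\alpha)-p_{t+1}$. Put
$$\Omega=\mathbb E\sum_{t=1}^T|o_t|,\qquad Z_t=p_{t+1}+2\kappa\eta Y_t-\frac{1+2\kappa\eta}2.$$
Below, $O(1)$ denotes a quantity bounded in $T$.

If $o_t>0$, then $p_{t+1}=Y_t=1$. If $o_t<0$, then $p_{t+1}=Y_t=0$. Hence $2Z_to_t=(1+2\kappa\eta)|o_t|$. Also $Z_t+o_t=Z_{t-1}+\eta M_t$. Squaring, taking expectations and summing gives
$$(1+2\kappa\eta)\Omega+\mathbb E\sum_to_t^2=\eta^2K\sigma^2T+O(1).$$
Since $\mathbb E\sum_to_t=O(1)$, the positive and negative overflows each have expected total size $\Omega/2+O(1)$. Individually they have size at most $\eta(1-\alpha)$ and $\eta\alpha$ respectively. Therefore
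$$0\le\mathbb E\sum_to_t^2\le\eta\Omega/2+O(1).$$
Finally, $|p_{t+1}-p_t|=\eta|Y_t-\alpha|-|o_t|$, so Lemma A.3 gives $\Omega=(2\eta-1/\beta)\sigma^2T+O(1)$. Letting $T\to\infty$,
$$\frac{\eta^2K}{1+2\kappa\eta+\eta/2}\le2\eta-\frac1\beta\le\frac{\eta^2K}{1+2\kappa\eta}.$$
These rearrange to the stated bounds. If $\alpha=1/2$ and $2/\eta$ is an integer, then $|o_t|\in\{0,\eta/2\}$. In that case $\mathbb E\sum_to_t^2=\eta\Omega/2$, and the left inequality is an equality. ∎

### A.3 Dynamic Regret for Theorem 4.3

*Proof of (i).* Fix $z$, and put $y_t=\mathbf 1\{z<s_t\}$, $v_t=\mathbf 1\{z<u_t\}$ and $p_t=p_t(z)$. Then $v_0=v_{T+1}=p_1$, so
$$G(p_{T+1})-G(p_1)\le|p_{T+1}-v_T|+|v_T-v_{T+1}|.$$
Lemmas A.1 and A.2 now give
$$\sum_{t=1}^T\big(\varphi(y_t-\pi(p_t))+\kappa|\pi(p_{t+1})-\pi(p_t)|\big)\le\beta\Big(2\eta\sum_{t=1}^T\varphi(y_t-v_t)+\sum_{t=0}^T|v_{t+1}-v_t|\Big).$$

We integrate this over $z$. Every term is a compactly supported step function of $z$. We have $s_t-\bar q_t=\int(y_t-\pi(p_t))\,dz$, and both $\varphi$ and $|\cdot|$ are sublinear. So the integral of the left side is at least $J_T(\bar q)$.

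On the right, $y_t-v_t$ does not change sign as $z$ varies. Hence $\int\varphi(y_t-v_t)\,dz=\ell_t(u_t)$, and similarly $\int|v_{t+1}-v_t|\,dz=|u_{t+1}-u_t|$. Thus, for all real sequences,
$$J_T(\bar q)\le\beta\big(2\eta L_T(u)+P_T(u)\big).\tag{14}$$

Under Assumption 4.1, the constant threshold $(1-2\alpha)B$ has loss at most $2B\sigma^2$ per round. Since $J_T$ is convex, $\lambda\beta\le b$ and $(1-\lambda)\sigma^2=c^*$, we obtain
$$J_T(q^*)\le aL_T(u)+bP_T(u)+2Bc^*T.\tag{15}$$
If $c^*=0$, then $\lambda=1$ and the assumption is not used. Lemma A.4 completes the proof.

*Proof of (ii).* If $c^*=0$, take $s=u=0$. Otherwise let $s_t=B(2Y_t-1)$, with $(Y_t)$ the stationary chain. Projecting the thresholds onto $[-B,B]$ does not increase $J_T$. After rescaling, Lemma A.3 gives $\mathbb EJ_T(q)\ge2B(\sigma^2T-2\kappa)$.

Let $v$ attain equality in Lemma A.2 for the bits $Y_t$ and $p_1=0$, and put $u_t=B(2v_t-1)$. The first and last steps of $P_T(u)$ contribute $2B$ in total, so
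$$aL_T(u)+bP_T(u)=2Bb\Big(2\eta\sum_{t=1}^T\varphi(Y_t-v_t)+\sum_{t=1}^{T-1}|v_{t+1}-v_t|+1\Big)\le2Bb(A_T+2).$$
By Lemma A.3, its expectation is at most $2Bb(\sigma^2T/\beta+5)$. Subtracting,
$$\mathbb E\big[J_T(q)-aL_T(u)-bP_T(u)\big]\ge2Bc^*T-2B(5b+2\kappa).$$
The chain is independent of the algorithm's randomness and determines both $s$ and $u$. Some realisation of it therefore satisfies the claim. ∎

### A.4 Adaptive Regret for Corollary 4.5

Clipping $u$ to $[-B,B]$ increases neither $L$ nor $P$, so we may assume $L\le2BT$. For $j=1,\dots,T$, let $\bar q^{\,j}$ be the sequence $\bar q$ with $\eta=1/j$, and write $n=2j-1$. By (14) and Proposition 4.2,
$$J_T(\bar q^{\,j})\le\Big(1+\frac Kn\Big)\Big(L+\frac{n+1}4P\Big)\le L+\frac{KL}n+\frac{nP}4+\Big(\frac14+\frac K2\Big)P.$$
Take the least odd $n\ge n_*:=2\sqrt{KL/P}$. Then $n\le n_*+2$, so $KL/n+nP/4\le\sqrt{KLP}+P/2$. If $P=0$ or $n_*>2T-1$, take $n=2T-1$ instead, for which $KL/n\le2KB$ and $nP/4\le\sqrt{KLP}$. In both cases
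$$J_T(\bar q^{\,j})\le L+\sqrt{KLP}+2K(P+B).$$

The round-$t$ cost $\ell_t(\bar q_t^{\,j})+\kappa|\bar q_{t+1}^{\,j}-\bar q_t^{\,j}|$ is known after round $t$. It lies in $[0,R]$ with $R=2B(1+\kappa)$. Run exponential weights on these costs divided by $R$, with rate $\rho=\sqrt{\log T/T}$, and let $q_t^*=\sum_jw_{t,j}\bar q_t^{\,j}$. By [24, Theorem 2.2], the total weighted cost exceeds that of the best $j$ by at most $R(\rho^{-1}\log T+\rho T/8)$.

Since $w_{t+1,j}\ge(1-\rho)w_{t,j}$, the change of weights moves the average by at most $2B\rho$ per round. Convexity gives
$$J_T(q^*)\le\min_jJ_T(\bar q^{\,j})+3R\sqrt{T\log T},$$
and Lemma A.4 yields the upper bound.

Conversely, a guarantee with constants $C_1,C_2$ makes $(1+\epsilon,\ C_1^2/(4\epsilon)+C_2,\ 0)$ attainable for every $\epsilon>0$, by the AM–GM inequality. Theorem 4.3 and (9) give $C_1^2/4+\epsilon C_2\ge K/4$. Letting $\epsilon\to0$ gives $C_1\ge\sqrt K$. ∎

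### A.5 Coverage Analysis for Theorem 4.6

Losses are non-negative, so Lemma A.4 gives
$$\Psi_T\le\sum_t\ell_t(q_t^*)+\Gamma_T\le TD_T+\Gamma_T.$$
The exponent of $X_T(\nu)$ has maximum $S_T^2/(4CN_T)$ at $\nu_0=S_T/(2CN_T)$, and $|\nu_0|\le1/(2C)$. The set $|\nu-\nu_0|\le1/(2C\sqrt T)$ has probability $1/(2\sqrt T)$. On this set the exponent is within $1/16$ of its maximum, because $N_T\le T$ and $C\ge4$. Hence
$$\Psi_T\ge\frac\delta{3\sqrt T}\exp\Big(\frac{S_T^2}{4CN_T}\Big).$$
Combining the two bounds gives $S_T^2\le N_TT\varepsilon_T$. By (12), $N_T\le2\sigma^2T+|S_T|$. So $x=|S_T|/T$ satisfies $x^2\le\varepsilon_T(2\sigma^2+x)$, which implies the first claim.

For the second claim, pairing $\nu$ with $-\nu$ shows that $\mathbb E_\nu[\nu X_t(\nu)]$ has the sign of $S_t$. If $S_{t-1}>D_T/\gamma$, then $\theta_t>D_T$, so round $t$ is covered and $S$ decreases. If $S_{t-1}<-D_T/\gamma$, round $t$ is missed and $S$ increases. Each step has size less than one, so $|S_T|\le D_T/\gamma+1$ by induction. ∎

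### A.6 Binary Feedback for Theorem 4.8

*Proof of (i).* Run MDCI with $\tilde s_t=B(2\,\mathrm{err}_t-1)$ in place of $s_t$ in (4). This uses only binary feedback, and the anchors stay in $[-B,B]$. We may assume $u_t\in[-B,B]$.

For $x\in[-B,B]$, the surrogate loss $\tilde\ell_t(x)=\varphi(\tilde s_t-x)$ equals $\xi_t(\tilde s_t-x)$. Since $a\le1$ and $\xi_ts_t\le\xi_t\tilde s_t$,
$$\ell_t(q_t)-a\ell_t(u_t)\le\xi_t(s_t-q_t)-a\xi_t(s_t-u_t)\le\tilde\ell_t(q_t^*)-a\tilde\ell_t(u_t)-\xi_t\theta_t.$$
Sum over $t$, add the movement costs, and apply (13) and (15). Inequality (15) holds for every sequence in $[-B,B]$, so it applies to $\tilde s$. Theorem 4.6 applies unchanged.

*Proof of the lower bound in (ii).* It suffices to treat $\kappa=0$. Fix $n\ge2$, and put $m=2+2n^2/\alpha$ and $v_k=Bm^{k-n}$ for $1\le k\le n$. Let $V=v_k$ with probability $\omega/v_k$, where $\omega=(\sum_kv_k^{-1})^{-1}\ge v_1/2$. Then $\mathbb EV=n\omega$.

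Divide time into blocks of length $n$. In each block, all scores equal one independent copy of $V$. The comparator $u=s$ has zero loss and $\mathbb EP_T(u)\le2\omega T$.

Condition on the earlier blocks and on the algorithm's randomness. Let $x_1,\dots,x_n$ be the thresholds it plays in the current block if it observes only misses. There are two cases.

- Suppose $x_j>v_{j+1}/2$ for some $j<n$, and take the first such $j$. All earlier thresholds are at most $v_j/2$. If $V=v_j$, the algorithm therefore plays $x_j$ and loses at least $\alpha(m/2-1)v_j=n^2v_j$. Its expected loss in the block is at least $n^2\omega$.
- Otherwise, if $V=v_k$, its first $k-1$ thresholds are at most $v_k/2$. Its expected loss is at least $\sum_k(\omega/v_k)(1-\alpha)(k-1)v_k/2=(1-\alpha)\omega n(n-1)/4$.

In both cases the expected loss per round is at least $(1-\alpha)\omega(n-1)/4$. Attainability of $(a,b,c)$ therefore requires
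$$(1-\alpha)\omega(n-1)/4\le2b\omega+2Bc.$$
If $c\le m^{1-n}/2$, then $Bc\le\omega$, and so $b\ge(1-\alpha)(n-1)/8-1$. The largest admissible $n$ is $(\tfrac12+o(1))\log(1/c)/\log\log(1/c)$. For $c=0$, every $n$ is admissible.

*Proof of the upper bound in (ii).* Rescale so that $B=1$. For small $c$, let $r=c^2$ and $m=\sqrt{\log(1/c)}\ge2$. Let $n$ be the least integer with $rm^n>3$. Then $n+m=O(\log(1/c)/\log\log(1/c))$.

The algorithm runs in epochs. Each epoch starts from a centre $x$, initially $0$, and has two phases.

1. **Expansion.** Play $x$. After a miss, play $x+r,x+rm,x+rm^2,\dots$ until a round is covered. After a cover, play $x-r,x-rm,\dots$ until a round is missed. The centre and the last threshold form an interval $[x_-,x_+]$, where $x_-$ has missed and $x_+$ has covered.
2. **Bisection.** While the length exceeds $r$, play $x_-$, $x_+$ and the midpoint in three consecutive rounds. If $x_-$ covers or $x_+$ misses, the triple fails, and the epoch ends with that endpoint as the next centre. Otherwise the midpoint replaces the endpoint that had the same outcome. Once the length is at most $r$, the epoch ends with $x_-$ as the next centre.

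In either case, the next centre is within $r$ of the convex hull of this epoch's scores. Let $W$ be $r$ plus the total variation of the scores over the current and preceding epochs, where the first epoch is preceded by $s_0=0$. Then $|s_t-x|\le\min\{W,3\}$ throughout the current epoch. So expansion takes at most $n+2$ rounds, and it reaches a distance of at most $mW$ from $x$.

We now bound $\sum|s_t-q_t|$ over the epoch.

- Expansion contributes at most $(n+2)W+2mW$.
- In a successful triple, one score exceeds $x_-$ and another is at most $x_+$. Each of its three errors is therefore at most the interval's length plus the variation within the triple. The lengths halve, so these triples contribute at most $3(2mW+W)$.
- A final failed or incomplete triple contributes at most $3(W+mW)$.

There are at most $T$ epochs, and each score increment enters at most two of the values $W$. Therefore
$$\sum_{t=1}^T|s_t-q_t|\le(n+11m+8)\big(2P_T(s)+c^2T\big).$$
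Set $q_{T+1}=q_T$. The triangle inequality gives
$$J_T(q)\le(1+2\kappa)\sum_{t=1}^T|s_t-q_t|+\kappa P_T(s),\qquad P_T(s)\le P_T(u)+\frac{2L_T(u)}{\min\{\alpha,1-\alpha\}}.$$
For small $c$ we have $(1+2\kappa)(n+11m+8)c^2\le2c$. Thus $(a,b,c)$ is attained with a finite $a$ and $b=O((1+\kappa)(n+m))$. ∎

### A.7 Proposition 4.9

Since $q_t^{\rm emp}\in\{-B,B\}$ and $\mathcal E(0)=\mathcal E(\pm2B)=0$, the estimated feedback in (1) vanishes. Every step then has size at most $1.9\eta_0$.

We show by induction that $q_t\le0.945B$ for odd $t$. If $q_t<0.85B$, then $q_{t+2}\le0.85B+3.8\eta_0\le0.945B$. If $q_t\in[0.85B,0.945B]$, then $0<q_{t+1}-q_t\le0.975\eta_0$, while
$$q_{t+2}-q_{t+1}\le-\eta_0\big(0.1+0.925\tanh(1.85)\big)<-0.978\eta_0.$$
So $q_{t+2}<q_t$, which completes the induction.

Every odd round is therefore missed, and $q_{t+1}>q_t$ in those rounds. The regret over rounds $t$ and $t+1$, for odd $t$, is at least
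$$0.9(B-q_t)+0.1(B+q_t)-0.2B=0.8(B-q_t)\ge0.044B.$$
Summing over the $T/2$ pairs proves the claim. ∎
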